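# How Often Can We Be Proved Wrong? On Refutations in Multi-source Belief Change

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose we form beliefs from the reports of sources whose expertise we have to guess, and that a reliable observation sometimes contradicts those beliefs. How many times can this happen? We answer this question in the framework of Singleton and Booth, assuming their basic postulates, no prior knowledge and sufficiently many cases. With $n$ ordinary sources and $N$ valuations, any operator which is optimistic about expertise can be refuted $n(N-1)$ times. For $N\ge4$, their operator part-based-cond is the only optimistic elementary conditioning operator with *Refinement* that does no worse. At the other extreme, among all operators satisfying a general form of *Refinement*, excess-min has the largest worst case, whatever the true expertise of the sources. We trace this to the postulate *Strong-cond-success*. Every operator in the class which satisfies it has worst case exactly $\mathrm{Bell}(N)-1$ for one source, and $\Theta(n^{N-1})$ for fixed $N$.

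## 1 Introduction

A museum catalogues its paintings on the advice of an appraiser. The appraiser says that the canvas of a first painting is original, and this goes into the catalogue. A laboratory then shows otherwise, and the museum prints a correction. Next the appraiser says that the signature on a second painting is genuine. Should this go in? Someone who is poor on canvases may be excellent on signatures, so a generous curator will accept the claim. But a single blind spot could affect both judgements, in which case a second correction may follow. How many corrections does the curator's policy risk in total?

Singleton and Booth (2022) give a framework for policies of this kind. The expertise of a source is an unknown partition of the propositional valuations, and an *operator* turns reports about several cases into beliefs about both the cases and the sources. They define *conditioning* operators, such as part-based-cond, which use a fixed plausibility order. They also define *score-based* operators, such as excess-min, whose order responds to the reports.

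One of their arguments for the second kind is the postulate *Strong-cond-success*, which expresses the generous curator's policy: accept a report whenever it could be the true report of an expert. This holds for excess-min, and under natural conditions no conditioning operator satisfies it.

We compare operators by counting corrections. A *refutation* is a report from the completely reliable source which contradicts current beliefs. The count is finite for all the concrete operators of Singleton and Booth, however many cases there are, but it varies enormously. Take three propositional variables and a single source who confuses just one pair of valuations. Then part-based-cond is refuted at most once, while excess-min can be refuted 3263 times.

**Contribution.** Throughout we assume the basic postulates, no prior knowledge and sufficiently many cases. We have three main results.

First, we find the least number of refutations that an optimistic operator can guarantee. With at least two variables, attaining this number characterises part-based-cond among optimistic elementary conditioning operators with *Refinement*. No symmetry between sources or valuations is assumed.

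Second, we extend *Refinement* to arbitrary operators, under the name *Charity*. We show that excess-min has the largest worst case of any operator with this property, and determine that worst case exactly for one source and asymptotically for many.

Third, we show that *every* operator with *Charity* and *Strong-cond-success* has the same worst case as excess-min for one source, and the same order of growth in the number of sources. The earlier impossibility result says that this postulate is hard to obtain by conditioning. Ours says what it costs to obtain it by other means.

**Paper outline.** Section 2 recalls the framework, and Section 3 defines refutations and our postulates. Sections 4 and 5 treat the operators with the fewest and the most refutations. Section 6 concerns *Strong-cond-success*. Related work is in Section 7 and conclusions are in Section 8. The appendix contains the proofs.

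## 2 The Framework

Apart from the notation for profiles, this section follows Singleton and Booth (2022). The set of sources consists of a completely reliable source $*$ and $n\ge1$ *ordinary* sources. There is a finite set $\mathcal C$ of *cases*. There are $m\ge1$ propositional variables, and $\mathcal V$ is the set of the $N=2^m$ valuations.

**Syntax and semantics.** We identify a propositional formula with its set of models $A\subseteq\mathcal V$, and write $\overline A$ for its negation. The full language consists of Boolean combinations of propositional formulas, *expertise* formulas $E_i(A)$ and *soundness* formulas $S_i(A)$.

A *world* $W$ gives a valuation $v_c$ for each case and a partition $\Pi_i$ of $\mathcal V$ for each source, where $\Pi_*$ is the partition into singletons. Write $\Pi_i[v]$ for the cell containing $v$, and $\Pi_i[A]=\bigcup_{v\in A}\Pi_i[v]$. Then

$$
\begin{aligned}
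W,c&\models A &&\iff v_c\in A,\\
W,c&\models E_i(A)&&\iff A\text{ is a union of cells of }\Pi_i,\\
W,c&\models S_i(A)&&\iff \Pi_i[v_c]\cap A\neq\emptyset .
\end{aligned}
$$

**Operators.** A *report* is a triple $\langle i,c,A\rangle$ with $A\ne\emptyset$. It is *sound* in $W$ if $W,c\models S_i(A)$. A finite sequence $\sigma$ of reports is *$*$-consistent* if the reports of $*$ on each case are jointly consistent. An *operator* maps each $\sigma$ to belief sets $B^\sigma_c$ and knowledge sets $K^\sigma_c$, for $c\in\mathcal C$. Let $\mathcal X_\sigma$ be the set of worlds satisfying $K^\sigma_c$ at every $c$, and define $\mathcal Y_\sigma$ likewise from the belief sets.

All operators in this paper are assumed to satisfy the *basic postulates* of Singleton and Booth (2022, Section 3.1), and to have no prior knowledge, so that only validities are known on the empty sequence. We use only the following consequences, the first of which comes from their Proposition 3.

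- $\mathcal X_\sigma$ is the set of worlds in which all reports of $\sigma$ are sound. It is non-empty iff $\sigma$ is $*$-consistent.
- $\mathcal Y_\sigma\subseteq\mathcal X_\sigma$, and $\mathcal Y_\sigma$ is non-empty whenever $\mathcal X_\sigma$ is.
- A formula is in $B^\sigma_c$ iff it holds at $c$ throughout $\mathcal Y_\sigma$.
- The output depends neither on the syntax of the reports nor on their order. The latter property is called *Rearrangement*.

**Profiles.** The *profile* of a world is the tuple $\Pi=(\Pi_i)_{i\neq*}$. Write $\Pi\preceq\Pi'$ if each $\Pi_i$ refines $\Pi'_i$, and compare worlds by their profiles. Put ${\uparrow}\Pi=\{\Pi'\mid\Pi\preceq\Pi'\}$. In the least profile $\mathbf 0$, every source is an expert on everything. In the greatest profile $\mathbf 1$, every ordinary source has the *trivial* partition $\{\mathcal V\}$. The *deficit* of a profile is

$$\delta(\Pi)=\sum_{i\neq *}\bigl(N-|\Pi_i|\bigr).$$

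A profile is *possible* after $\sigma$ if it belongs to a world in $\mathcal X_\sigma$, and *plausible* if it belongs to a world in $\mathcal Y_\sigma$. We write $\mathrm{Pos}(\sigma)$ and $\mathrm{Pl}(\sigma)$ for these sets of profiles. The number of partitions of a $k$-element set is $\mathrm{Bell}(k)$.

**Constructions.** An operator is an *elementary conditioning operator* if there is a total preorder $\le$ on worlds with $\mathcal Y_\sigma=\min_\le\mathcal X_\sigma$ for all $\sigma$. The following postulate applies to such operators.

> **Refinement.** If $W\preceq W'$ then $W\le W'$.

There are four concrete operators, of which the first three are elementary conditioning operators. They take $\mathcal Y_\sigma$ to be:

- for **weak-mb**, all of $\mathcal X_\sigma$;
- for **var-based-cond**, the worlds of $\mathcal X_\sigma$ with the fewest pairs of a source $i$ and a variable $p$ for which $E_i(p)$ fails;
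- for **part-based-cond**, the worlds of $\mathcal X_\sigma$ of least deficit;
- for **excess-min**, the worlds of $\mathcal X_\sigma$ of least *score* $\sum_{\langle i,c,A\rangle\in\sigma}|\Pi_i[A]\setminus A|$, where repeated reports are counted each time.

## 3 The Problem

**Definition 1.** Fix an operator. In a sequence $\rho\cdot\langle *,c,A\rangle\cdot\rho'$, the displayed report is a *refutation* if $\overline A\in B^\rho_c$. For a profile $\Pi$, let $\mathrm{ref}(\Pi)$ be the supremum of the number of refutations in $\sigma$, over all $\sigma$ with $\Pi\in\mathrm{Pos}(\sigma)$. Write $\mathrm{ref}=\mathrm{ref}(\mathbf 1)$.

Thus $\mathrm{ref}(\Pi)$ is the worst that can happen when the true expertise is $\Pi$ and all reports are sound. The number $\mathrm{ref}$ is the worst case over all $*$-consistent sequences.

**Example 1.** Return to the museum, with $p$ for the canvas and $q$ for the signature. Suppose the appraiser $i$ confuses $pq$ with $\bar p\bar q$ and distinguishes all other pairs, and that both paintings have valuation $\bar p\bar q$. The following reports are sound:

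$$\sigma=(\langle i,c,p\rangle,\ \langle *,c,\neg p\rangle,\ \langle i,d,q\rangle,\ \langle *,d,\neg q\rangle).$$

The second report refutes both part-based-cond and excess-min. After the third, part-based-cond finds plausible every three-cell partition which merges a $p$ valuation with a $\neg p$ valuation. The true partition is among these, so $q$ is not believed at $d$.

For excess-min, the first report now contributes at least 1 to every possible score. A total of 1 is attained by merging $pq$ with $\bar pq$. Hence the third report contributes 0 in all plausible worlds, so $E_i(q)$ and $q$ are believed at $d$. The fourth report is a second refutation.

We do not want a shortage of cases to limit the number of refutations, so **we assume throughout that $|\mathcal C|\ge 2n^24^N\mathrm{Bell}(N)^n$**. This suffices for all our constructions. The upper bounds hold for any $\mathcal C$.

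### 3.1 Postulates

Refutations are easily avoided by believing only what is known, as weak-mb does. The question is interesting for operators which take some risks. We consider two ways of favouring expertise.

> **Optimism.** If $\mathrm{Pos}(\sigma)$ has a $\preceq$-least element $\Pi$, then $\mathrm{Pl}(\sigma)=\{\Pi\}$.

> **Charity.** If $W\in\mathcal Y_\sigma$, $W'\in\mathcal X_\sigma$ and $W'\preceq W$, then $W'\in\mathcal Y_\sigma$.

*Optimism* applies when we can consistently trust every source on every formula on which it has not been discredited, and says that we then do so. It places no constraint on how to choose between competing explanations.

*Charity* says that we do not dismiss a possible world while retaining one in which no source has any additional expertise. It carries *Refinement* over to operators without a fixed order. Any elementary conditioning operator with *Refinement* satisfies *Charity*. So do all four concrete operators, since each minimises a function of the profile which cannot increase under refinement. The deficit strictly decreases under proper refinement, so part-based-cond also satisfies *Optimism*.

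### 3.2 Tests

Our main tool is a standard form for a case which ends in a refutation.

**Definition 2.** A *test* is a non-empty set $F$ of pairs $\langle i,A\rangle$, with $i$ ordinary and $A\neq\emptyset$, such that the union $U_F$ of the sets $A$ is not $\mathcal V$. It is a test *for* $\Pi$ if $A\in\Pi_i$ for all its pairs. A profile $\Pi'$ *passes* $F$ if there is $v\in U_F$ with

$$\Pi'_i[v]\not\subseteq A\quad\text{for all }\langle i,A\rangle\in F,$$

and *fails* $F$ otherwise.

Call a case *fresh* if no report so far mentions it. To *open* $F$ is to choose a fresh case $c$ and append $\langle i,c,\overline A\rangle$ for each $\langle i,A\rangle\in F$. To *close* it, perhaps much later, is to append $\langle *,c,U_F\rangle$. No other reports are made on $c$. In other words, the ordinary sources make jointly consistent claims, and the reliable source then announces that at least one is false. The profiles which can explain this are those which pass $F$.

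## 4 The Fewest Refutations

*Optimism* has an unavoidable cost, and part-based-cond pays no more than this.

**Theorem 1.** *Any operator with Optimism has $\mathrm{ref}(\Pi)\ge\delta(\Pi)$ for every profile $\Pi$, and hence $\mathrm{ref}\ge n(N-1)$. For part-based-cond, equality holds for every $\Pi$.*

Many plausibility orders strictly prefer more expertise to less. One could rank the sources by seniority, give more weight to some distinctions than to others, or count confused pairs of valuations instead of cells. With at least two variables, any such departure from part-based-cond costs an extra refutation.

**Theorem 2.** *Suppose $m\ge2$. An elementary conditioning operator satisfies Refinement, Optimism and $\mathrm{ref}\le n(N-1)$ if and only if it is part-based-cond.*

The idea is that a suitable refutation leaves two equally small repairs of the profile available. An order which prefers one of them can be refuted again, without any increase in the deficit we are forced to admit. The proof shows that there are enough such situations to determine the whole order.

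Equal treatment of sources is therefore a consequence of the bound, and so is majority voting. To see the latter, take a single case in which $*$ reports $A$ and each ordinary source makes one report. For $v\in A$, each report which is false at $v$ requires one merger in its source's partition. So part-based-cond selects the valuations in $A$ which satisfy the most reports.

The assumption $m\ge2$ is needed when there are several sources. If $m=1$, every operator with *Charity* has $\mathrm{ref}\le n$ by Theorem 3 below, and this includes lexicographic priority among the sources. *Optimism* is needed too.

**Proposition 1.** *For var-based-cond, $\mathrm{ref}=nm$.*

This smaller figure comes from giving up on sources sooner. The appraiser of Example 1 is discredited on both variables, after which var-based-cond has no preference among the appraiser's possible partitions.

## 5 The Most Refutations

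*Charity* alone gives a bound on refutations which is independent of the number of cases. The best such bound is attained by excess-min.

**Theorem 3.** *For every profile $\Pi$, the largest value of $\mathrm{ref}(\Pi)$ among operators with Charity is attained by excess-min. Moreover, the following hold for excess-min.*

1. *If $i$ is the only ordinary source, then $\mathrm{ref}(\Pi)=\mathrm{Bell}(N)-\mathrm{Bell}(|\Pi_i|)$.*
2. *For fixed $m\ge2$ and $n\to\infty$, we have $\mathrm{ref}=Nn^{N-1}+O(n^{N-2})$.*
3. *If $m=1$, then $\mathrm{ref}\le n$.*

For a single source with $k$ cells, the exact worst cases of our two main operators are thus

$$N-k\qquad\text{and}\qquad\mathrm{Bell}(N)-\mathrm{Bell}(k).$$

Taking $N=8$ and $k=7$ gives the figures 1 and $4140-877=3263$ from the introduction.

Part (2) shows a second effect. Under part-based-cond, the worst cases of the individual sources add up. Under excess-min, a refutation may show only that someone in a group of $N-1$ sources was wrong, and this can happen for each group in turn.

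## 6 Strong Conditional Success

One might hope to improve on excess-min by choosing a different score, while keeping the following postulate. It holds for excess-min by Singleton and Booth (2022, Proposition 9).

> **Strong-cond-success.** If $\neg(E_i(A)\wedge A)\notin B^\sigma_c$, then $A\in B^{\sigma\cdot\langle i,c,A\rangle}_c$.

The obstacle is that, given *Charity*, this postulate lets the sources remove all of our doubt about their expertise without ruling out any profile.

**Proposition 2.** *Suppose an operator satisfies Charity and Strong-cond-success. Let $\sigma$ be $*$-consistent and leave at least $n^24^N$ cases fresh. Then there is a sequence $\tau$ of ordinary reports, each on its own fresh case, such that $\mathrm{Pos}(\sigma\cdot\tau)=\mathrm{Pos}(\sigma)$ and $\mathrm{Pl}(\sigma\cdot\tau)=\{\Pi\}$ for some $\preceq$-minimal element $\Pi$ of $\mathrm{Pos}(\sigma)$.*

Given enough cases, this explains the impossibility result of Singleton and Booth (2022, Proposition 10). That result rules out *Strong-cond-success* for elementary conditioning with *Refinement* and an order invariant under permuting the ordinary sources. For such an operator $\mathrm{Pl}$ depends only on $\mathrm{Pos}$, so Proposition 2 would give a unique plausible profile after $(\langle i,c,p\rangle,\langle j,c,\neg p\rangle)$. Being minimal, this profile blames just one of $i$ and $j$, contrary to symmetry.

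An operator committed to one profile can be refuted while learning very little. This leads to our last theorem, which assumes neither an order nor a score.

**Theorem 4.** *Suppose an operator satisfies Charity and Strong-cond-success. Let $k_j\ge1$ and $q_j\ge0$ be integers with $k_1+\dots+k_s=N-1$ and $q_1+\dots+q_s=n$. Then*

$$\mathrm{ref}\ \ge\ \prod_{j=1}^s\Bigl(1+q_j\bigl(\mathrm{Bell}(k_j+1)-1\bigr)\Bigr)-1,$$

*and this is witnessed by a sequence in which no report occurs twice.*

**Corollary 1.** *Any operator with Charity and Strong-cond-success has $\mathrm{ref}\ge n(\mathrm{Bell}(N)-1)$, with equality if $n=1$. For fixed $m$ it has $\mathrm{ref}=\Theta(n^{N-1})$, with constants depending only on $m$.*

For one ordinary source, the exact values of $\mathrm{ref}$ begin as follows.

| Operator | $m=1$ | $m=2$ | $m=3$ | $m=4$ |
|---|---|---|---|---|
| var-based-cond | 1 | 2 | 3 | 4 |
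| part-based-cond | 1 | 3 | 7 | 15 |
| any with *Charity* and *Strong-cond-success* | 1 | 14 | 4139 | 10,480,142,146 |

*Charity* cannot be dropped from Theorem 4. Consider the operator which takes $\mathcal Y_\sigma$ to be the worlds of $\mathcal X_\sigma$ with profile $\mathbf 1$. It satisfies *Strong-cond-success*, since it regards ordinary sources as experts only on trivial formulas, and it has $\mathrm{ref}=0$.

## 7 Related Work

**Expertise and truth-tracking.** Partitions were used to model trust in belief revision by Hunter and Booth (2015), who take them as given. Apart from the paper on which we build, the closest work is that of Singleton and Booth (2024). They ask whether beliefs converge to the truth when sources report everything they consider possible. Convergence of revision methods is also studied by Baltag, Gierasimczuk and Smets (2019) and Baccini et al. (2025). We allow any sound sequence and count the errors along it. We know of no earlier bounds of this kind for these operators.

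**Mistake bounds and mind changes.** Counting worst-case errors follows the mistake-bound model of Littlestone (1988). Theorem 1 is a chain argument of the kind familiar from learning intersection-closed classes (Helmbold, Sloan and Warmuth 1990).

The idea that worst-case efficiency can determine a preference among hypotheses appears in the Ockham efficiency theorems of Kelly (2007) and in the work of Luo and Schulte (2006) on mind changes. Theorem 2 is in this tradition. Those results charge for changes of conjecture, and impose efficiency after every initial segment of the data. We charge only for contradictions by $*$, and impose one global bound. Uniqueness then depends on what reports can express, as its failure for $m=1$ shows.

**Merging and voting.** The single-case rule described after Theorem 2 is merging with the drastic distance and summation (Konieczny, Lang and Marquis 2004). In Proposition 2, *Strong-cond-success* acts like the positive responsiveness axiom of May (1952), in that one more report breaks a tie. The counting step in its proof is the one behind the isolation lemma of Mulmuley, Vazirani and Vazirani (1987), with the postulate taking the place of additive weights.

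## 8 Conclusion

**Summary.** We asked how often an operator which infers the expertise of its sources can be proved wrong. Under our standing assumptions, two operators of Singleton and Booth lie at opposite extremes. Part-based-cond has the best guarantee among optimistic operators, and excess-min has the worst among charitable ones. For charitable operators, *Strong-cond-success* by itself forces the worst value for one source and the worst order of growth for many.

**Future work.** Our bounds concern long, adversarial sequences, and it would be useful to know what happens with few cases or random reports. Refutations are also only one kind of cost, since a cautious operator can ignore a real expert. A joint measure could show when the boldness of excess-min is worthwhile. Finally, we have not determined the exact best value of $\mathrm{ref}$ under *Charity* and *Strong-cond-success* when $n,m\ge2$.

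## A Proofs

### A.1 Preliminary results

A profile $\Pi$ is possible after $\sigma$ iff for each case $c$ there is a valuation $v$ such that $v$ satisfies the reports of $*$ on $c$, and $\Pi_i[v]$ meets $A$ for every ordinary report $\langle i,c,A\rangle$. We use three consequences without further comment.

- $\mathrm{Pos}(\sigma)$ is closed upwards, and can only shrink when $\sigma$ is extended.
- Each case imposes its own separate condition on the profile.
- A case whose reports are jointly consistent imposes no condition.

**Lemma 1.** *Let $\rho=\sigma\cdot\langle *,c,A\rangle$. If $\mathrm{Pl}(\sigma)\cap\mathrm{Pos}(\rho)=\emptyset$, the last report of $\rho$ is a refutation. Under Charity the converse holds.*

*Proof.* We have $\mathcal X_\rho=\{W\in\mathcal X_\sigma\mid W,c\models A\}$, so the report is a refutation iff $\mathcal Y_\sigma\cap\mathcal X_\rho=\emptyset$. This gives the first statement. Under *Charity*, any world of $\mathcal X_\rho$ whose profile is in $\mathrm{Pl}(\sigma)$ lies in $\mathcal Y_\sigma$, which gives the second. ∎

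**Lemma 2.** *Let $F$ be a test.*

1. *Opening $F$ leaves $\mathrm{Pos}$ unchanged. Closing it removes exactly the profiles which fail $F$.*
2. *If $F$ is a test for $\Pi$, then every $\Pi'\preceq\Pi$ fails $F$.*
3. *If distinct pairs of $F$ have disjoint sets, then $\Pi'$ fails $F$ iff it satisfies $E_i(A)$ for all $\langle i,A\rangle\in F$.*
4. *If $F$ consists of the pairs $\langle i,A\rangle$ for one source $i$ and all but one of the cells $A$ of $\Pi_i$, then $\Pi'$ fails $F$ iff $\Pi'_i$ refines $\Pi_i$.*

*Proof.* (1) Any valuation outside $U_F$ satisfies all the opening reports. After closing, the condition imposed by the case is the definition of passing.

(2) Each $v\in U_F$ lies in $A$ for some $\langle i,A\rangle\in F$, and then $\Pi'_i[v]\subseteq\Pi_i[v]=A$.

(3) The inclusion $\Pi'_i[v]\subseteq A$ requires $v\in A$, and each $v\in U_F$ lies in the set of exactly one pair. So $\Pi'$ fails iff $\Pi'_i[v]\subseteq A$ for every $\langle i,A\rangle\in F$ and every $v\in A$.

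(4) Apply (3). If all but one of the cells of $\Pi_i$ are unions of cells of $\Pi'_i$, then so is the last. ∎

An *exposure* of an ordinary source $i$ on distinct valuations $u,v$ is the sequence $(\langle i,c,\{u\}\rangle,\langle *,c,\{v\}\rangle)$, with $c$ fresh. Its first report leaves $\mathrm{Pos}$ unchanged. Its second removes exactly the profiles in which $i$ distinguishes $u$ from $v$.

Say that $\Pi'$ *covers* $\Pi$ if it arises from $\Pi$ by merging two cells of one source. In this case $\delta(\Pi')=\delta(\Pi)+1$.

**Lemma 3.** *Assume Optimism. If $\mathrm{Pos}(\sigma)={\uparrow}\Pi$ and $\Pi\preceq\Pi'$, then $\sigma$ has an extension $\rho$ with $\mathrm{Pos}(\rho)={\uparrow}\Pi'$ and $\delta(\Pi')-\delta(\Pi)$ further refutations.*

*Proof.* By induction we may assume that $\Pi'$ covers $\Pi$, say by merging $\Pi_i[u]$ and $\Pi_i[v]$. Append an exposure of $i$ on $u,v$. After its first report, $\Pi$ is the only plausible profile. After its second, the possible profiles are ${\uparrow}\Pi'$, which excludes $\Pi$. Lemma 1 applies. ∎

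**Lemma 4.** *Let $g$ be an integer-valued function on profiles with $g(\Pi)\le g(\Pi')$ whenever $\Pi\preceq\Pi'$. The operator which minimises $g$ over $\mathcal X_\sigma$ has $\mathrm{ref}(\Pi)\le g(\Pi)-g(\mathbf 0)$.*

*Proof.* Let $\Pi\in\mathrm{Pos}(\sigma)$. Along the prefixes of $\sigma$, the minimum of $g$ over the possible profiles starts at $g(\mathbf 0)$, never decreases, and never exceeds $g(\Pi)$. The operator satisfies *Charity*, so by Lemma 1 a refutation removes all current minimisers. It therefore raises the minimum by at least 1. ∎

### A.2 Proof of Theorem 1

The empty sequence has possible profiles ${\uparrow}\mathbf 0$, so Lemma 3 gives the lower bound. Lemma 4 with $g=\delta$ gives the upper bound for part-based-cond. ∎

### A.3 Proof of Theorem 2

"if": Part-based-cond satisfies *Refinement* and *Optimism*, and the bound is Theorem 1.

"only if": By *Refinement*, worlds with the same profile are equally plausible. We may therefore regard $\le$ as a total preorder on profiles, with $\mathrm{Pl}(\sigma)=\min_\le\mathrm{Pos}(\sigma)$. Write $<$ and $\simeq$ for its strict and symmetric parts. By Lemma 3, each set ${\uparrow}\Pi$ occurs as $\mathrm{Pos}(\sigma)$ for some $\sigma$. Hence *Optimism* gives $\Pi<\Pi'$ whenever $\Pi'$ covers $\Pi$.

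**Claim 1.** *If $\Pi\in\mathrm{Pos}(\sigma)\setminus\mathrm{Pl}(\sigma)$, then $\sigma$ has an extension $\rho$ with $\mathrm{Pos}(\rho)={\uparrow}\Pi$ and at least one further refutation.*

*Proof.* For every ordinary $i$ and all distinct $u,v$ in a common cell of $\Pi_i$, append an exposure. The possible profiles are then $\mathrm{Pos}(\sigma)\cap{\uparrow}\Pi={\uparrow}\Pi$. So $\Pi$ is possible throughout and plausible at the end.

Consider the first appended report after which $\Pi$ is plausible. It changes $\mathrm{Pl}$, and hence $\mathrm{Pos}$, so it comes from $*$. Every profile which was plausible just before it is strictly below $\Pi$ in $\le$, and so cannot be possible just after it. By Lemma 1, the report is a refutation. ∎

**Claim 2.** *If $\Pi'$ and $\Pi''$ cover $\Pi$, and some test $F$ for $\Pi$ is passed by both, then $\Pi'\simeq\Pi''$.*

*Proof.* Suppose instead that $\Pi'<\Pi''$. We build a sequence in four stages.

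1. Use Lemma 3 to reach ${\uparrow}\Pi$, with $\delta(\Pi)$ refutations.
2. Open and close $F$. Before closing, the only plausible profile is $\Pi$, which fails $F$. This gives one refutation.
3. Both $\Pi'$ and $\Pi''$ remain possible, so $\Pi''$ is not plausible. Use Claim 1 to reach ${\uparrow}\Pi''$, with at least one more refutation.
4. Use Lemma 3 to reach $\{\mathbf 1\}$, with $n(N-1)-\delta(\Pi)-1$ more.

The total is at least $n(N-1)+1$, a contradiction. The case $\Pi''<\Pi'$ is symmetric. ∎

Let the *type* of $\Pi$ be the vector $(N-|\Pi_i|)_{i\ne*}$.

**Claim 3.** *Profiles of the same type are equally plausible.*

*Proof.* It is enough to vary the partition of one source $i$, keeping the others fixed. If two profiles each arise from $\Pi$ by merging two cells of $\Pi_i$, both pass the test of Lemma 2(4). They are equally plausible by Claim 2.

Now take any two partitions with $N-k$ cells. They are the sets of components of forests $T$ and $T'$ on $\mathcal V$, each with $k$ edges. If $T\ne T'$, choose an edge $e\in T\setminus T'$. Since $T-e$ has more components than $T'$, some edge $e'$ of $T'$ joins two components of $T-e$.

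The partitions given by $T$ and $T-e+e'$ each arise from that of $T-e$ by one merger, so they give equally plausible profiles. The forest $T-e+e'$ shares one more edge with $T'$ than $T$ does. Repeating the exchange proves the claim. ∎

**Claim 4.** *Profiles of the same deficit are equally plausible.*

*Proof.* By Claim 3 we may compare types. Write $e_i$ for the unit vector at $i$. Let $t$ be a type and let $i\ne j$ satisfy $t_i,t_j\le N-2$. Choose distinct valuations $u,v$, and a profile $\Pi$ of type $t$ with $\{u\}\in\Pi_i$ and $\{v\}\in\Pi_j$. Since $N>2$,

$$F=\{\langle i,\{u\}\rangle,\langle j,\{v\}\rangle\}$$

is a test for $\Pi$. Form $\Pi'$ by merging $\{u\}$ with another cell of $\Pi_i$, and form $\Pi''$ by merging $\{v\}$ with another cell of $\Pi_j$. Both pass $F$ by Lemma 2(3). By Claim 2, the types $t+e_i$ and $t+e_j$ are equally plausible.

Given distinct types $t',t''$ with the same sum, choose $i,j$ with $t'_i>t''_i$ and $t'_j<t''_j$. The above applies to $t=t'-e_i$, and replaces $t'$ by an equally plausible type closer to $t''$. Repeating this reaches $t''$. ∎

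A chain of covers from $\mathbf 0$ to $\mathbf 1$ contains a profile of each deficit and is strictly increasing for $\le$. With Claim 4, this shows that $\Pi\le\Pi'$ iff $\delta(\Pi)\le\delta(\Pi')$. The operator is part-based-cond. ∎

### A.4 Proof of Proposition 1

Lemma 4 gives $\mathrm{ref}\le nm$. For the converse, treat the $nm$ pairs $(i,p)$ of an ordinary source and a variable in turn. For each, append an exposure of $i$ on two valuations which differ only on $p$.

Just before the second report of this exposure, every possible profile lacks expertise on the pairs already treated. Consider the profile in which each source distinguishes valuations exactly when they differ on one of its untreated variables. It is possible, and has expertise on all untreated pairs, including $(i,p)$. So every plausible profile satisfies $E_i(p)$ and is removed by the second report. By Lemma 1, each exposure gives a refutation. ∎

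### A.5 Proof of Theorem 3

A *ladder* for $\Pi$ is a list $(\Pi^1,F_1),\dots,(\Pi^k,F_k)$ in which each $F_j$ is a test for $\Pi^j$ and is passed by $\Pi^{j+1},\dots,\Pi^k$ and by $\Pi$. Since $\Pi^j$ fails $F_j$, the profiles in a ladder are distinct, and so are the tests. Let $\ell(\Pi)$ be the greatest length of a ladder for $\Pi$. The first assertion of the theorem follows from two claims.

**Claim 5.** *Any operator with Charity has $\mathrm{ref}(\Pi)\le\ell(\Pi)$.*

*Proof.* Let $\Pi\in\mathrm{Pos}(\sigma)$, and let $\rho'=\rho\cdot\langle *,c,A\rangle$ be the prefix of $\sigma$ ending in its $j$th refutation. Choose $\Pi^j\in\mathrm{Pl}(\rho)$. By Lemma 1, $\Pi^j\notin\mathrm{Pos}(\rho')$, and the condition it violates must be that of case $c$.

Let $D\ne\emptyset$ be the set of valuations satisfying all reports of $*$ on $c$ in $\rho'$. For each $v\in D$ there is then an ordinary report $\langle i_v,c,R_v\rangle$ in $\rho$ such that the cell $A_v=\Pi^j_{i_v}[v]$ is disjoint from $R_v$. Put

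$$F_j=\{\langle i_v,A_v\rangle\mid v\in D\}.$$

Since $\Pi^j\in\mathrm{Pos}(\rho)$, there is a valuation $w$ such that $\Pi^j_{i_v}[w]$ meets $R_v$ for every $v\in D$. This $w$ lies in no $A_v$, so $F_j$ is a test for $\Pi^j$.

If $\Pi'\in\mathrm{Pos}(\rho')$, there is $u\in D\subseteq U_{F_j}$ such that $\Pi'_{i_v}[u]$ meets $R_v$ for every $v\in D$. None of these cells is contained in the corresponding $A_v$, so $\Pi'$ passes $F_j$. This applies to $\Pi$ and to the profiles chosen at later refutations. We obtain a ladder with one entry for each refutation. ∎

**Claim 6.** *For excess-min, $\mathrm{ref}(\Pi)\ge\ell(\Pi)$.*

*Proof.* Given a ladder for $\Pi$, we build a sequence in stages. At the start of stage $j$, the possible profiles will be those passing $F_1,\dots,F_{j-1}$. These include $\Pi^j$. Scores depend only on profiles, so let $h$ be the current score of $\Pi^j$.

For each ordinary $i$ and each $A\in\Pi^j_i$, take a fresh case $c$ and append $h+1$ copies of $\langle i,c,A\rangle$. Then open $F_j$. These reports change neither $\mathrm{Pos}$ nor the score of $\Pi^j$.

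If $\Pi'\not\preceq\Pi^j$, then $\Pi'$ violates $E_i(A)$ for some $i$ and $A\in\Pi^j_i$, and now has score at least $h+1$. So every plausible profile refines $\Pi^j$, and fails $F_j$ by Lemma 2(2). Closing $F_j$ is therefore a refutation, and completes the stage. Since $\Pi$ passes all the tests, it is possible at the end. ∎

It remains to evaluate $\ell$.

**Part (1).** Identify a profile with its one partition. In a ladder for $\Pi$, Lemma 2(2) gives $\Pi^j\notin{\uparrow}\Pi$ for each $j$. The coarsenings of $\Pi_i$ correspond to the partitions of its set of cells, so $\ell(\Pi)\le\mathrm{Bell}(N)-\mathrm{Bell}(|\Pi_i|)$.

Conversely, list all partitions outside ${\uparrow}\Pi$ in order of non-decreasing deficit. None is trivial, so each has a test as in Lemma 2(4), which is failed only by its refinements. Neither $\Pi$ nor a later member of the list is such a refinement. The list is therefore a ladder.

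**Parts (2) and (3).** Suppose the set of one pair in a test is covered by the sets of the other pairs. Deleting that pair preserves $U_F$, and every profile which passed still passes. We may thus assume that in each test of a ladder, every pair has a valuation belonging to no other pair's set.

Such a test has at most $N-1$ pairs. If it has exactly $N-1$, its sets are distinct singletons, and there are $Nn^{N-1}$ tests of this form. At most $(n2^N)^{N-2}$ tests have fewer pairs. Hence

$$\ell(\mathbf 1)\le Nn^{N-1}+(n2^N)^{N-2}.$$

If $N=2$, each of these tests is a single pair $\langle i,\{v\}\rangle$. All later profiles in the ladder give $i$ the trivial partition, so no later test uses $i$. This proves (3).

Now let $N\ge4$. For each $w\in\mathcal V$ and each injection $f$ from $\mathcal V\setminus\{w\}$ to the ordinary sources, put

$$F_{w,f}=\{\langle f(u),\{u\}\rangle\mid u\ne w\}.$$

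This is a test for the profile $\Pi^{w,f}$ which gives $f(u)$ the partition $\{\{u\},\mathcal V\setminus\{u\}\}$ and gives all other ordinary sources the trivial partition. As $N\ge4$, this profile satisfies $E_i(\{u\})$ for an ordinary $i$ iff $u\ne w$ and $i=f(u)$. By Lemma 2(3), it passes $F_{w',f'}$ whenever $(w',f')\ne(w,f)$.

The profile $\mathbf 1$ passes every test. So any ordering of the pairs $(\Pi^{w,f},F_{w,f})$ is a ladder for $\mathbf 1$. For $n\ge N-1$ its length is

$$N\,n(n-1)\cdots(n-N+2)=Nn^{N-1}-O(n^{N-2}),$$

which proves (2). ∎

### A.6 Proof of Proposition 2

Let $R$ be the set of pairs $\langle i,A\rangle$ with $i$ ordinary and $\emptyset\ne A\ne\mathcal V$, and let $M=|R|\le n2^N$. Reserve distinct fresh cases $c_{r,t}$ for $r\in R$ and $1\le t\le M$.

For $x\in\{0,\dots,M\}^R$, let $\tau_x$ consist of the reports $\langle i,c_{r,t},A\rangle$ with $r=\langle i,A\rangle\in R$ and $t\le x_r$. Their order is irrelevant by *Rearrangement*. Write $\sigma_x=\sigma\cdot\tau_x$. Then $\mathrm{Pos}(\sigma_x)=\mathrm{Pos}(\sigma)$ and $\mathrm{Pl}(\sigma_x)\ne\emptyset$.

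**Claim 7.** *Let $r=\langle i,A\rangle$ and $x_r<M$, and let $y$ be $x$ with its $r$ coordinate increased by 1. If some profile in $\mathrm{Pl}(\sigma_x)$ satisfies $E_i(A)$, then every profile in $\mathrm{Pl}(\sigma_y)$ does.*

*Proof.* Let $c=c_{r,x_r+1}$, which is fresh for $\sigma_x$. Take a world of $\mathcal Y_{\sigma_x}$ satisfying $E_i(A)$, and change its valuation at $c$ to a member of $A$. The result is in $\mathcal X_{\sigma_x}$, and hence in $\mathcal Y_{\sigma_x}$ by *Charity*. Thus $\neg(E_i(A)\wedge A)\notin B^{\sigma_x}_c$. *Strong-cond-success* and *Rearrangement* give $A\in B^{\sigma_y}_c$.

Suppose a world of $\mathcal Y_{\sigma_y}$, with profile $\Pi$, violates $E_i(A)$. Change its valuation at $c$ to a member of $\Pi_i[A]\setminus A$. The only report on $c$ is still sound, so the new world is in $\mathcal Y_{\sigma_y}$ by *Charity*. This contradicts $A\in B^{\sigma_y}_c$. ∎

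Say that $x$ is *undecided on* $r=\langle i,A\rangle$ if the profiles in $\mathrm{Pl}(\sigma_x)$ disagree on $E_i(A)$. Fix all coordinates other than $r$. By Claim 7 and induction, if one value of $x_r$ is undecided on $r$, then no larger value is. So at most $(M+1)^{M-1}$ points are undecided on $r$. The number of points undecided on some pair is therefore at most

$$M(M+1)^{M-1}<(M+1)^M.$$

Choose $x$ which is undecided on no pair, and set $\tau=\tau_x$. A partition is determined by the sets which are unions of its cells, so $\mathrm{Pl}(\sigma_x)$ contains exactly one profile. By *Charity*, this profile is $\preceq$-minimal in $\mathrm{Pos}(\sigma_x)=\mathrm{Pos}(\sigma)$. ∎

### A.7 Proof of Theorem 4

Fix a valuation $w$. Split $\mathcal V\setminus\{w\}$ into sets $V_1,\dots,V_s$ with $|V_j|=k_j$. Split the ordinary sources into linearly ordered groups $G_1,\dots,G_s$ with $|G_j|=q_j$.

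Call a profile *normal* if, for each $j$ and $i\in G_j$, the set $\mathcal V\setminus V_j$ lies within one cell of $\Pi_i$. The partitions this allows for $i\in G_j$ correspond to the partitions of $V_j\cup\{w\}$. So $\mathrm{Bell}(k_j+1)-1$ of them are non-trivial.

The *signature* of a normal profile is the tuple $a=(a_1,\dots,a_s)$ defined as follows. If $i$ is the first source of $G_j$ with a non-trivial partition, then $a_j=\langle i,\Pi_i\rangle$. If there is no such source, then $a_j=\infty$. Call a signature *proper* if some entry is not $\infty$. Every normal profile other than $\mathbf 1$ has a proper signature, and the number of proper signatures is the bound in the theorem.

Partially order the entries by putting $\infty$ at the top, and $\langle i,\pi\rangle\sqsubseteq\langle i',\pi'\rangle$ if either $i$ precedes $i'$, or $i=i'$ and $\pi$ refines $\pi'$. Order signatures coordinatewise. For proper $a$, define

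$$F_a=\{\langle i,A\rangle\mid a_j=\langle i,\pi\rangle\text{ for some }j,\ A\in\pi,\ w\notin A\}.$$

The sets arising from $a_j$ are contained in $V_j$. Hence $F_a$ is a test with disjoint sets, and it is a test for every normal profile with signature $a$.

**Claim 8.** *If a normal profile $\Pi$ with signature $a$ fails $F_b$, then $a\sqsubseteq b$.*

*Proof.* If $b_j=\infty$ then $a_j\sqsubseteq b_j$. Suppose $b_j=\langle i,\pi\rangle$. By Lemma 2(3), all cells of $\pi$ not containing $w$ are unions of cells of $\Pi_i$. So $\Pi_i$ refines $\pi$ and is non-trivial. The source in $a_j$ therefore precedes or equals $i$, and in either case $a_j\sqsubseteq b_j$. ∎

We now build the sequence. First append an exposure of $i$ on $u,w$ for every $j$, every $i\in G_j$ and every $u\notin V_j\cup\{w\}$. The possible profiles are then exactly the normal ones. Next open all the tests $F_a$, each in its own case. Then repeat the following round for as long as some profile other than $\mathbf 1$ is possible.

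1. Apply Proposition 2, so that a single minimal possible profile $\Pi$ is plausible. By minimality $\Pi\ne\mathbf 1$, so it has a proper signature $b$.
2. Close $F_b$. This test has not been closed before, since $\Pi$ fails it and is still possible.

We say that the round *uses* $b$. Each round removes the only plausible profile, and so ends in a refutation by Lemma 1. The process stops after fewer than $\mathrm{Bell}(N)^n$ rounds, with only $\mathbf 1$ possible. No report is repeated, and the number of cases needed is at most

$$nN+\mathrm{Bell}(N)^n(1+n^24^N)\le|\mathcal C|.$$

The operator chooses the profile in each round, so we must show that it cannot skip any signature.

**Claim 9.** *Every proper signature $a$ is used in some round.*

*Proof.* A normal profile with signature $a$ is removed at some point. By Claim 8, the round which removes it uses a signature $\sqsupseteq a$. Consider the first round using any $b\sqsupseteq a$, and let $\Pi$ be its plausible profile.

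Form $\Pi'$ from $\Pi$ by replacing $\Pi_i$ with $\pi$ for each entry $a_j=\langle i,\pi\rangle$. For such an entry, $a_j\sqsubseteq b_j$ implies that the sources before $i$ in $G_j$ have trivial partitions in $\Pi$. It also implies that $\pi$ refines $\Pi_i$, since either $\Pi_i$ is trivial or $b_j=\langle i,\Pi_i\rangle$. If $a_j=\infty$, then $b_j=\infty$ too. Thus $\Pi'$ is normal, has signature $a$, and satisfies $\Pi'\preceq\Pi$.

No earlier round used a signature $\sqsupseteq a$. By Claim 8, $\Pi'$ passes every test closed so far, and so is possible. Minimality of $\Pi$ gives $\Pi'=\Pi$, and hence $b=a$. ∎

There are therefore at least as many refutations as proper signatures. ∎

### A.8 Proof of Corollary 1

Theorem 4 with $s=1$ gives $\mathrm{ref}\ge n(\mathrm{Bell}(N)-1)$. With $s=N-1$, all $k_j=1$ and all $q_j\ge\lfloor n/(N-1)\rfloor$, it gives

$$\mathrm{ref}\ge\Bigl(\frac n{N-1}\Bigr)^{N-1}-1.$$

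The matching upper bounds follow from Theorem 3. ∎
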